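# A short proof of greedy optimality for the *k*-median problem based on connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the *k*-median problem based on connectivity, the cost between two nodes is the largest edge weight on the path joining them in a minimum spanning tree. Wan, Zhang, Guo and Miao showed that choosing the servers greedily, one at a time, solves this problem exactly. This note gives a short, self-contained proof of their theorem for every finite data set with nonnegative symmetric dissimilarities, every number of servers and every way of breaking ties. Each greedy server replaces the nearest remaining server of a competing solution. One inequality, checked node by node, shows that no replacement raises the total cost. The proof uses no optimal partition, cluster hierarchy or reduction to another problem.

**Keywords** Connectivity · *k*-medians · Greedy algorithm · Ultrametric

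## 1 Introduction

The *k*-median problem asks for $k$ servers that minimize the total cost of serving a set of nodes. It is NP-hard in general networks [2], and the greedy method, which always adds the server that helps most, can fail even for five points on a line. Wan et al. [1] measure the cost by connectivity instead of distance. Their main theorem [1, Theorem 2] states that the greedy method is then exact, and their clustering algorithm rests on this fact.

The earlier arguments known to us use one of two devices:

1. Partitions: an optimal partition is put into a normal form and compared with the greedy partition along the cluster boundaries [1].
2. Hierarchies: the costs are represented by a rooted tree of nested clusters, and the problem is solved on that tree [4, 5].

The contribution of this note is as follows:

1. The main theorem of [1] is proved in full with neither device. The proof consists of the strong triangle inequality, a comparison of three numbers at each node, and $k$ replacements (Section 3.4).
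2. As a supplement, a short argument shows that the assignment step of [1] turns the greedy servers into an optimal partition with connected clusters. The main proof does not depend on it.

Section 2 reviews earlier work and identifies the ideas borrowed from it. Section 3 states and proves the main theorem, and Section 4 treats the partition. Section 5 gives an example and compares the proofs. Section 6 concludes.

## 2 Related work

The connectivity cost is an ultrametric, except that distinct nodes may have cost zero. The relevant research falls into two categories: clustering in ultrametrics, and greedy maximization of diversity.

In the first category, Mendel and Naor [3] solved a fault-tolerant generalization of the *k*-median problem in ultrametrics by dynamic programming. Cohen-Addad et al. [4] gave an exact greedy algorithm for *k*-median on 2-hierarchically separated trees, a special class of ultrametrics. Wan et al. [1] treated the connectivity cost. Draganov et al. [5] extended the algorithm of [4] to all ultrametrics and all positive integer powers of the distance. They represent the ultrametric by a rooted tree, reduce the problem to *k*-center on a second tree, and show that farthest-first traversal solves the latter. Theirs is the closest later treatment of the theorem that we know.

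In the second category, Steel [6] and Pardi and Goldman [7] proved that greedy selection maximizes phylogenetic diversity, the total length of the subtree spanned by the chosen leaves. Moulton et al. [8] explained this by an exchange property of the optimal sets, and Grinberg and Liber [10] recently treated a much wider class of functions on rooted trees. Grinberg and Petrov [9] proved that greedy selection maximizes the perimeter of a subset of an ultrametric space, that is, the sum of its point weights and pairwise distances.

Two ideas below come from this second category. Proving greedy optimality through an exchange inequality follows [6, 8]. **Matching each greedy point with the nearest unused point of a competing set is the method of Grinberg and Petrov [9].** Their objective is a sum over chosen points and pairs, whereas the *k*-median objective is a sum of minima over all nodes. The step supplied here is Lemma 1, which makes their matching work directly for the *k*-median objective. No result from these papers is assumed.

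## 3 Greedy optimality under connectivity

### 3.1 The cost function

Let $X$ be a data set of $n$ nodes with a symmetric dissimilarity matrix. As usual, dissimilarities are nonnegative; zeros and ties are allowed. Fix any minimum spanning tree $MST$ of this matrix, and let $Treepath(x,y)$ be its path from $x$ to $y$.

**Definition 1** (Cost function [1]) For $x\ne y$, $\mathrm{cost}(x,y)$ is the largest edge weight on $Treepath(x,y)$. Also, $\mathrm{cost}(x,x)=0$.

The cost is symmetric and nonnegative. Every edge of $Treepath(x,z)$ lies on $Treepath(x,y)$ or on $Treepath(y,z)$, so the strong triangle inequality holds:

$$\mathrm{cost}(x,z)\le\max\big(\mathrm{cost}(x,y),\ \mathrm{cost}(y,z)\big).\tag{1}$$

The tree plays no further part in this section.

### 3.2 The *k*-median problem

For a nonempty set of servers $A\subseteq X$, the service cost of a node $p$ and the total cost are

$$\mathrm{Ncost}(p)_A=\min_{x\in A}\mathrm{cost}(p,x),\qquad \mathrm{Tcost}(A)=\sum_{p\in X}\mathrm{Ncost}(p)_A .$$

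Given $1\le k\le n$, the problem is to minimize $\mathrm{Tcost}(A)$ subject to $|A|=k$.

**Notice:** We write $A+x$ for $A\cup\{x\}$, whether or not $x\in A$.

### 3.3 The optimal medians

The greedy method starts from $S_0=\emptyset$. For $i=1,\dots,k$, it chooses

$$s_i\in\underset{s\in X\setminus S_{i-1}}{\arg\min}\ \mathrm{Tcost}(S_{i-1}+s)$$

and sets $S_i=S_{i-1}+s_i$.

**Theorem 1** (Wan et al. [1, Theorem 2]) *For the cost of Definition 1, every $1\le k\le n$ and every way of breaking ties, $S_k$ minimizes $\mathrm{Tcost}$ among all $k$-element subsets of $X$.*

***(see Proof 1)***

### 3.4 Proof 1 – Theorem 1

The lemma concerns replacing a server $q$ by a server $s$. It says that the replacement is at least as favorable when extra servers are present, provided that none of them is nearer to $s$ than $q$ is.

**Lemma 1** *Let $S,R\subseteq X$ and $s,q\in X$. If $\mathrm{cost}(s,q)\le\mathrm{cost}(s,r)$ for all $r\in R$, then*

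$$\mathrm{Tcost}\big((S\cup R)+s\big)-\mathrm{Tcost}\big((S\cup R)+q\big)\ \le\ \mathrm{Tcost}(S+s)-\mathrm{Tcost}(S+q).\tag{2}$$

*Proof of Lemma 1* If $R=\emptyset$, the two sides coincide, so let $R\neq\emptyset$. Fix a node $p$ and put

$$a=\mathrm{Ncost}(p)_{S+s},\qquad b=\mathrm{Ncost}(p)_{S+q},\qquad c=\mathrm{Ncost}(p)_{S\cup R}.$$

We claim that $b\le\max(a,c)$. This is clear if $a$ or $c$ is attained by a server in $S$, because that server also belongs to $S+q$. Otherwise $a=\mathrm{cost}(p,s)$ and $c=\mathrm{cost}(p,r)$ for some $r\in R$. Then (1), the hypothesis, and (1) again give

$$b\le\mathrm{cost}(p,q)\le\max\big(a,\mathrm{cost}(s,q)\big)\le\max\big(a,\mathrm{cost}(s,r)\big)\le\max(a,c).$$

The claim yields $\max(b,c)\le\max(a,c)$. Since $\min(x,c)=x+c-\max(x,c)$, it follows that

$$\min(a,c)-\min(b,c)\le a-b .$$

Summing over all $p\in X$ gives (2). □

*Proof of Theorem 1* Let $Q_0$ be any $k$-element subset of $X$. For $i=1,\dots,k$, choose $q_i\in Q_{i-1}$ with the least cost to $s_i$, and put $Q_i=Q_{i-1}\setminus\{q_i\}$. Lemma 1 with $S=S_{i-1}$, $R=Q_i$, $s=s_i$ and $q=q_i$ gives

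$$\mathrm{Tcost}(S_i\cup Q_i)-\mathrm{Tcost}(S_{i-1}\cup Q_{i-1})\ \le\ \mathrm{Tcost}(S_{i-1}+s_i)-\mathrm{Tcost}(S_{i-1}+q_i)\ \le\ 0 .$$

The last inequality is the greedy rule when $q_i\notin S_{i-1}$. When $q_i\in S_{i-1}$, it holds because adding a server never raises the total cost. Thus $\mathrm{Tcost}(S_i\cup Q_i)$ is nonincreasing in $i$. As $S_0=Q_k=\emptyset$, we obtain $\mathrm{Tcost}(S_k)\le\mathrm{Tcost}(Q_0)$. □

This completes the proof of the main theorem.

## 4 Clustering algorithm

### 4.1 From the medians to an optimal partition

By Theorem 1, any assignment of the nodes to cheapest servers in $S_k$ has minimum total cost. Wan et al. also require that the clusters be connected in $MST$ and that closely connected nodes stay together. Algorithm 1 is their assignment step [1, Algorithm 2], with one addition: each server is explicitly given its own label. This changes nothing when distinct nodes have positive dissimilarity.

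**Algorithm 1** Assignment to the servers $s_1,\dots,s_k$.

**Step 1** (Unique cheapest server): Give label $i$ to $s_i$ and to every node whose only cheapest server is $s_i$.

**Step 2** (Ties): While an unlabeled node remains, grow a tree from it inside $MST$ by Prim's rule, that is, by repeatedly adding a lightest edge leaving the current tree. Stop when a labeled node is added, and give its label to the whole tree.

**Theorem 2** *Apply Algorithm 1 to the greedy servers $S_k$, and let $c_i$ be the set of nodes with label $i$. Then:*

*(a) $s_i$ is a cheapest server of every node in $c_i$, so the partition has the minimum total cost $\mathrm{Tcost}(S_k)$;*

*(b) if $\mathrm{cost}(x,x')<\mathrm{Ncost}(x)_{S_k}$, then $x$ and $x'$ have the same label;*

*(c) each $c_i$ induces a connected subtree of $MST$.*

***(see Proof 2)***

Parts (b) and (c) imply Constraints 1 and 2 of [1], respectively. Hence these constraints do not change the optimal value.

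### 4.2 Proof 2 – Theorem 2

*Proof of Theorem 2* For $t\ge0$, delete the edges heavier than $t$ from $MST$, and call the resulting components *$t$-blocks*. Two nodes share a $t$-block exactly when their cost is at most $t$. Prim's rule takes an edge heavier than $t$ only after exhausting every $t$-block it has touched. So once a round of Step 2 starts in or enters a $t$-block, it remains there until it exhausts the block or stops.

(a) The statement holds after Step 1, and we use induction on the rounds. Let $z$ be newly labeled in a round that stops at a node $y$ with label $i$. Put $t=\mathrm{Ncost}(z)_{S_k}$, and let $B$ be the $t$-block of $z$. The block $B$ contains a server, which is labeled, so the round stops inside $B$. Hence $y\in B$, and $y$ has a server at cost at most $t$. Its cheapest server $s_i$ therefore lies in $B$, which gives $\mathrm{cost}(z,s_i)\le t$.

The partition thus has total cost $\mathrm{Tcost}(S_k)$. Any partition served by a set $A$ of $k$ servers costs at least $\mathrm{Tcost}(A)$, which is at least $\mathrm{Tcost}(S_k)$ by Theorem 1.

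(b) Put $t=\mathrm{cost}(x,x')$. The $t$-block $B$ of $x$ contains $x'$ and no server. For $u,v\in B$ and any server $s$, (1) gives $\mathrm{cost}(u,s)\le\max(t,\mathrm{cost}(v,s))=\mathrm{cost}(v,s)$, and equality follows by symmetry. So Step 1 either gives all of $B$ one label or leaves all of $B$ unlabeled. In the second case, the first round that touches $B$ exhausts it and gives it one label.

(c) Suppose that $s_i$ is the only cheapest server of $x$, and put $t=\mathrm{cost}(x,s_i)$. The $t$-block of $x$ contains $Treepath(x,s_i)$ and no server other than $s_i$. Thus $s_i$ is the only cheapest server of every node on that path, and each class is connected after Step 1. Each round of Step 2 attaches a tree to one class, which preserves connectedness. □

## 5 Example and analysis

### 5.1 An example

Let $X=\{0,1,2,6,8\}$ with dissimilarity $|x-y|$, and let $k=2$. The cost is $1$ between distinct nodes of $\{0,1,2\}$, it is $2$ between $6$ and $8$, and it is $4$ between the two groups. One greedy run gives $s_1=0$ and $s_2=6$.

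Starting from $Q_0=\{2,8\}$, Proof 1 passes through $\{2,8\}$, $\{0,8\}$ and $\{0,6\}$, each of total cost $4$. Had $s_1$ replaced $8$ instead of the nearer server $2$, the total cost would have risen to $9$. So the choice of the nearest server matters.

Inequality (1) matters too. If $|x-y|$ itself is used as the cost, the greedy method starts with $2$ and ends with total cost $5$, whereas $\{1,6\}$ has total cost $4$.

### 5.2 Comparison of the proofs

Table 1 lists what each route must establish beyond (1). The third row is a route that one can assemble from [6, 7]. In the hierarchy of all $t$-blocks, give the edge above a block $B$ a length equal to $|B|$ times the difference between the merge levels of its ends. The total cost then becomes a constant minus a rooted phylogenetic diversity. This reduction is brief, but it leaves greedy optimality to the cited theorem.

**Table 1** Ingredients of the proofs

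| Route | Auxiliary objects | Intermediate results |
|---|---|---|
| Wan et al. [1] | Constrained optimal partitions and their boundary nodes | Minimax path theorem; equivalence with the constrained problem; boundary lemma; first-server lemma; induction with cases for split clusters |
| Draganov et al. [5], extending [4] | A rooted tree for the costs and a second tree derived from it | Tree representation; optimality of farthest-first traversal; reduction to *k*-center |
| Through diversity [6, 7] | A rooted tree with new edge lengths | Tree representation; rewriting of the objective; greedy theorem for diversity |
| Proof 1 | An ordering of the competing set | Lemma 1 |

The saving comes from Lemma 1 holding separately at each node. There is no need to know which nodes share a server, or how one partition cuts another.

### 5.3 Scope and weakness analysis

Proof 1 uses only symmetry and (1). It therefore applies to every finite ultrametric space, and to the cost defined by any spanning tree with nonnegative weights, minimum or not.

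The proof does not improve the running time. Direct greedy selection takes $O(kn^2)$ time, as in [1]. The longer argument of [5] yields more in this respect: given the rooted tree, it finds optimal solutions for all $k$ in the time needed to sort $n$ numbers. The sensitivity to outliers noted in [1] is a property of the objective and also remains.

## 6 Conclusion

The exactness of greedy selection under the connectivity cost follows directly from the strong triangle inequality. Any $k$ servers can be turned into the greedy servers by $k$ replacements, each removing the remaining competitor nearest to the incoming server. By Lemma 1 and the greedy rule, none of these replacements raises the total cost.
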